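# An exact weight condition for the extragradient-like method with slow viscosity

Claude

*Autonomous unpublished manuscript*

## Abstract

The extragradient-like method of Ceng, Ansari, Wong and Yao seeks a solution of a monotone variational inequality that is also fixed by an asymptotically $\kappa$-strict pseudocontractive mapping $S$ in the intermediate sense. Its $n$th step gives a weight $\nu_n$ to $S^n$. For every $\kappa\in[0,1)$, we characterize the non-summable weights with $\sup\nu_n<1-\kappa$ for which the method converges strongly whenever the viscosity is slow relative to the weights. We use the full predictor and steps in a compact subset of $(0,1/L)$, and we require the weighted asymptotic errors of $S$ to be summable. We also assume that the variational inequality is boundedly regular or that the weights have bounded gaps, and show that this assumption cannot be omitted. When the nonzero weights are bounded below, the criterion is a bounded Bézout condition on the times at which $S^n$ is evaluated. The squares satisfy it and the primes do not. The proof rests on a demiclosedness principle for varying powers of $S$.

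**MSC:** 47H09; 47J20; 47J25.

**Keywords:** extragradient-like method, modified Mann iteration, asymptotically strict pseudocontractive mapping in the intermediate sense, demiclosedness principle, strong convergence

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$ and a monotone, $L$-Lipschitz continuous mapping $A:C\to H$. The problem VIP$(A,C)$ has the solution set
$$\Omega=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{for all }y\in C\}.$$
Write $F(S)$ for the fixed point set of a mapping $S:C\to C$.

To approximate a point of $F(S)\cap\Omega$, Ceng, Ansari, Wong and Yao [1] combined an extragradient step [2,3], a viscosity term and the modified Mann step of Schu [4], which uses $S^n$ with weight $\nu_n$. Their theorem describes convergence through properties of the generated sequence, among them $\|x_n-S^nx_n\|\to0$. Its condition (A4) is printed as $\sum\nu_n=\infty$, although Steps 2 and 5 of the proof treat $\{\nu_n\}$ as summable. The printed condition allows weights that tend to zero or vanish at most indices. This suggests a question: *which weights make the method converge, without any hypothesis on the generated sequence?*

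The assumption $\sum\lambda_n<\infty$ on the extragradient steps in [1] must be abandoned for this purpose. With it, the data $H=C=\mathbb R$, $S=I$, $Ax=x$ and viscosity mapping $f\equiv1$ give $x_n\to1$, whereas $\Omega=\{0\}$. We therefore use Korpelevich's usual step.

The convergence theorems of Schu [4], Tan and Xu [5], Kim and Xu [6], and Sahu, Xu and Yao [7] keep the weights away from zero. Bruck, Kuczumow and Reich [8] and Kozlowski [9] allow other exponents, provided that successive exponents differing by one occur with bounded gaps. All these arguments compare $S^n$ with $S^{n+1}$. Abstract results for sequences of operators, such as those of Cegielski, Reich and Zalas [10], take a sequential form of demiclosedness as a hypothesis.

We prove a demiclosedness principle that needs no consecutive exponents (Proposition 3.1). Under conditions (C1)-(C4) below, it gives a necessary and sufficient condition on the weights (Theorem 3.1), which has a purely arithmetic form (Corollary 3.2). Two examples show that the variational inequality creates obstructions of its own.

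The category argument in Lemma 3.1 is in the spirit of Lusin's theorem on absolutely convergent trigonometric series [11, Chapter VI]. Its conclusion is a spectral gap of the kind studied for Kazhdan sets by Badea and Grivaux [12]. The final case distinction in the proof of Theorem 3.1 adapts an idea of Maingé [13].

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$, the metric projection onto a closed convex set $K$ is $P_K$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Definition 2.1.** [7] For $\kappa\in[0,1)$, let $\mathcal S_\kappa$ be the class of uniformly continuous mappings $S:C\to C$ for which there are nonnegative null sequences $\{\gamma_n\}$, $\{c_n\}$ with
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(x-S^nx)-(y-S^ny)\|^2+c_n$$
for all $x,y\in C$ and $n\ge1$.

Expanding the square shows that $U=(1-s)I+sS^n$, $0\le s\le1$, satisfies
$$\|Ux-Uy\|^2\le(1+s\gamma_n)\|x-y\|^2+sc_n-s(1-\kappa-s)\|(x-S^nx)-(y-S^ny)\|^2.\tag{2.1}$$

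**Lemma 2.1.** *If $S\in\mathcal S_\kappa$, there is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ such that $\|S^nx-S^ny\|\le\omega(\|x-y\|)$ for all $n\ge0$ and $x,y\in C$.*

*Proof.* By [7, Lemma 2.6], $\|S^nx-S^ny\|\le M(\|x-y\|+\sqrt{c_n})$ for a constant $M$. Since $c_n\to0$ and each power of $S$ is uniformly continuous, the powers are uniformly equicontinuous. □

Every power of $S\in\mathcal S_\kappa$ belongs to $\mathcal S_\kappa$, so [7, Propositions 3.1 and 3.2] give the next lemma.

**Lemma 2.2.** *Let $S\in\mathcal S_\kappa$ and $Q\ge1$. Then $F(S^Q)$ is closed and convex. If $u_j\in C$, $u_j\rightharpoonup z$ and $\|u_j-S^Qu_j\|\to0$, then $z\in F(S^Q)$.*

**Lemma 2.3.** [2,3] *The set $\Omega$ is closed and convex. For $x\in C$, $\lambda>0$, $y=P_C(x-\lambda Ax)$, $t=P_C(x-\lambda Ay)$ and $p\in\Omega$,*
$$\|t-p\|^2\le\|x-p\|^2-(1-\lambda^2L^2)\|x-y\|^2,\qquad\|t-y\|\le\lambda L\|x-y\|.$$
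*If $u_j\in C$, $u_j\rightharpoonup z$ and $\|u_j-P_C(u_j-Au_j)\|\to0$, then $z\in\Omega$.*

We also use the standard estimate
$$\min\{1,\lambda\}\,\|x-P_C(x-Ax)\|\le\|x-P_C(x-\lambda Ax)\|.\tag{2.2}$$

**Definition 2.2.** VIP$(A,C)$ is *boundedly regular* if $\operatorname{dist}(u_j,\Omega)\to0$ for every bounded sequence in $C$ with $\|u_j-P_C(u_j-Au_j)\|\to0$.

By compactness, this is automatic in finite dimension.

**Lemma 2.4.** [14] *If $s_j,e_j\ge0$, $a_j\in[0,1]$, $\sum a_j=\infty$, $\sum e_j<\infty$ and $s_{j+1}\le(1-a_j)s_j+e_j$, then $s_j\to0$.*

## 3. The weight condition and convergence results

Fix $\kappa\in[0,1)$ and weights $\nu_n\ge0$ with $\sup\nu_n<1-\kappa$ and $\sum\nu_n=\infty$. We study the scheme of [1] with the full predictor ($\mu_n=1$ in its notation):
$$\begin{cases}x_1\in C,\\ y_n=P_C(x_n-\lambda_nAx_n),\\ t_n=P_C(x_n-\lambda_nAy_n),\\ x_{n+1}=(1-\alpha_n-\beta_n-\nu_n)x_n+\alpha_nf(y_n)+\beta_nt_n+\nu_nS^nt_n.\end{cases}\tag{3.1}$$

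For positive integers $m,T$, let $I(m,T)$ be the shortest interval of integers starting at $m$ whose total weight is at least $T$. This weight is at most $T+1$. The weights have *bounded gaps* if $\liminf_m\sum_{n=m}^{m+\ell}\nu_n>0$ for some $\ell$. Our assumptions are as follows.

- (C1) $A$ is monotone and $L$-Lipschitz continuous, $f:C\to C$ is a contraction with constant $\rho\in(0,1)$, $S\in\mathcal S_\kappa$, $F(S)\cap\Omega\ne\emptyset$, and $\sum\nu_n(\gamma_n+c_n)<\infty$.
- (C2) $\lambda_n\in[a,b]\subset(0,1/L)$, $\beta_n\ge\kappa+\delta$ for some $\delta>0$, $\alpha_n\ge0$, and $\alpha_n+\beta_n+\nu_n\le1$.
- (C3) VIP$(A,C)$ is boundedly regular, or the weights have bounded gaps.
- (C4) $\sum\alpha_n=\infty$ and $\lim_m\sum_{n\in I(m,1)}\alpha_n=0$.

Condition (C4) is what we mean by slow viscosity. Its second part holds if $\alpha_n=o(\nu_n)$. Put
$$G_{m,T}(\theta)=\sum_{n\in I(m,T)}\nu_n|1-e^{in\theta}|^2.$$
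The condition on the weights is:

**(W)** For every $\theta\in\mathbb T\setminus\{0\}$ there is $T$ such that $\liminf_{m\to\infty}G_{m,T}(\theta)>0$.

For finitely supported probability measures $\pi_j$ on the positive integers, we similarly put $g_j(\theta)=\sum_n\pi_j(n)|1-e^{in\theta}|^2$ and consider the condition
$$\liminf_{j\to\infty}g_j(\theta)>0\quad\text{for every }\theta\in\mathbb T\setminus\{0\}.\tag{3.2}$$

**Lemma 3.1.** *(a) If (3.2) holds, there is an integer $Q\ge1$ with the following property. For each $\eta>0$ there is $c>0$ such that, for all large $j$, we have $g_j\ge c$ on $\{\theta:|1-e^{iQ\theta}|\ge\eta\}$.*

*(b) If (W) holds, then one $T$ serves for all $\theta\neq0$.*

*Proof.* (a) The closed sets $Z_k=\{\theta:g_j(\theta)\ge1/k\text{ for all }j\ge k\}$ cover $\mathbb T\setminus\{0\}$. By Baire's theorem one of them contains an open arc $J$. A subgroup of $\mathbb T$ that misses $J$ has at most $2\pi/|J|$ elements. Take $Q=\lfloor2\pi/|J|\rfloor!$.

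Suppose that $\theta_j\to\theta$ and $g_j(\theta_j)\to0$ along a subsequence. For every integer $l$ we have $g_j(l\theta_j)\le l^2g_j(\theta_j)\to0$, so $l\theta\notin J$. Hence $e^{iQ\theta}=1$. The assertion follows by compactness.

(b) In the same way, some set $\{\theta:G_{m,k}(\theta)\ge1/k\text{ for all }m\ge k\}$ contains an open arc. If $\liminf_mG_{m,k}(\theta)=0$, all multiples of $\theta$ miss this arc. So $T=k$ serves for all but finitely many $\theta$. Since $G_{m,T}$ is nondecreasing in $T$, a larger $T$ serves for all $\theta\ne0$. □

**Proposition 3.1** (Demiclosedness principle for varying powers). *Assume (3.2) and $\min\operatorname{supp}\pi_j\to\infty$. Let $S\in\mathcal S_\kappa$ with $F(S)\ne\emptyset$. If $u_j\in C$, $u_j\rightharpoonup z$ and*
$$\sum_n\pi_j(n)\|u_j-S^nu_j\|^2\to0,$$
*then $z\in F(S)$.*

*Proof.* By Markov's inequality there are $\varepsilon_j\to0$ such that the sets
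$$E_j=\{n\in\operatorname{supp}\pi_j:\|u_j-S^nu_j\|\le\varepsilon_j\}$$
satisfy $\pi_j(E_j)\to1$. Since $F(S)\neq\emptyset$, Lemma 2.1 gives $R=\sup_{j,k}\|S^ku_j\|<\infty$. Let $Q$ be as in Lemma 3.1(a).

STEP 1. We show that $z\in K:=F(S^Q)$.

For large $j$ let $N=N_j=\max E_j$. Put $v_k=S^ku_j$ for $0\le k<N$, and extend $\{v_k\}$ with period $N$. Let $n\in E_j$ and $0\le k<N$. Then $v_{k+n}$ is either $S^{k+n}u_j$ or $S^{k+n-N}u_j$. As $n,N\in E_j$, in both cases
$$\|v_{k+n}-v_k\|\le2\omega(\varepsilon_j).$$

Parseval's identity on $\mathbb Z/N\mathbb Z$, in the complexification of $H$, gives a positive measure $\sigma_j$ on $\mathbb T$ of mass at most $R^2$ such that
$$\psi_j(n):=\frac1N\sum_{k=0}^{N-1}\|v_{k+n}-v_k\|^2=\int|1-e^{in\theta}|^2\,d\sigma_j(\theta)\quad(n\in\mathbb Z).$$
Consequently $\int g_j\,d\sigma_j\le4\omega(\varepsilon_j)^2+4R^2(1-\pi_j(E_j))\to0$. For each $\eta>0$, Lemma 3.1(a) gives $|1-e^{iQ\theta}|^2\le\eta^2+4g_j(\theta)/c$ on $\mathbb T$ for large $j$. It follows that $\psi_j(Q)\to0$.

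Once $N>2Q$, some $k<N-Q$ satisfies $\|S^{k+Q}u_j-S^ku_j\|^2\le2\psi_j(Q)$. Applying $S^{N-k}$ and using $N\in E_j$, we obtain
$$\|S^Qu_j-u_j\|\le\omega(\varepsilon_j)+\omega\Big(\sqrt{2\psi_j(Q)}\Big)+\varepsilon_j\to0.$$
Lemma 2.2 yields $z\in K$.

STEP 2. We select exponents that generate $\mathbb Z/Q\mathbb Z$.

Pass to a subsequence along which the $\pi_j$-mass of each residue class modulo $Q$ converges. Let $\mathcal R\subset\{0,\dots,Q-1\}$ consist of the residues with positive limit. If some $d>1$ divided $Q$ and every member of $\mathcal R$, then $g_j(2\pi/d)\to0$, contrary to (3.2). So $\mathcal R$ generates $\mathbb Z/Q\mathbb Z$. For $r\in\mathcal R$ and large $j$, choose $n_{j,r}\in E_j$ congruent to $r$.

STEP 3. We construct approximate fixed points of $S$ in $K$.

Translate so that $P_{F(S)}z=0$, and fix $\Lambda>1$. The function
$$\Phi_j(y)=\|u_j-y\|^2+(\Lambda-1)\|y\|^2$$
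is minimized over $K$ at $p_j=P_K(u_j/\Lambda)$. The sequence $\{p_j\}$ is bounded, and
$$\Phi_j(y)\ge\Phi_j(p_j)+\Lambda\|y-p_j\|^2\quad(y\in K).\tag{3.3}$$

Fix $r\in\mathcal R$ and let $U_j=\kappa I+(1-\kappa)S^{n_{j,r}}$. Then $U_jK\subset K$, $U_j0=0$ and $\|U_ju_j-u_j\|\le\varepsilon_j$. Since $n_{j,r}\to\infty$, (2.1) gives $\Phi_j(U_jp_j)\le\Phi_j(p_j)+o(1)$. By (3.3), $\|U_jp_j-p_j\|\to0$. On $K$ we have $S^{n_{j,r}}=S^r$, so $\|S^rp_j-p_j\|\to0$.

By Lemma 2.1, the residues with this last property are closed under addition. Step 2 therefore gives $\|Sp_j-p_j\|\to0$.

STEP 4. We show that $z=0$.

Every weak cluster point of $\{p_j\}$ lies in $F(S)$ by Lemma 2.2. As $P_{F(S)}z=0$, this implies $\limsup\langle p_j,z\rangle\le0$. Since $z\in K$, we have $\langle u_j/\Lambda-p_j,z-p_j\rangle\le0$, and hence
$$\langle u_j,z\rangle\le\Lambda\langle p_j,z\rangle+\langle u_j,p_j\rangle-\Lambda\|p_j\|^2\le\Lambda\langle p_j,z\rangle+\frac{\|u_j\|^2}{4\Lambda}.$$
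Thus $\|z\|^2\le\sup_j\|u_j\|^2/(4\Lambda)$. Letting $\Lambda\to\infty$ gives $z=0\in F(S)$. □

We can now state the main result.

**Theorem 3.1.** *Let $\kappa\in[0,1)$, $\nu_n\ge0$, $\sup\nu_n<1-\kappa$ and $\sum\nu_n=\infty$. The following are equivalent.*

*(i) Condition (W) holds.*

*(ii) In every real Hilbert space, for all data satisfying (C1)-(C4) and every $x_1\in C$, the sequences $\{x_n\}$, $\{y_n\}$ in (3.1) converge strongly to the unique point $q$ with $q=P_{F(S)\cap\Omega}f(q)$.*

*(iii) Statement (ii) holds when $S$ is a plane rotation, $A=0$ and $f$ is constant.*

*Proof.* Clearly (ii) implies (iii).

"Necessity" of (W). Suppose that (W) fails at $\theta\ne0$. Choose successive disjoint intervals $I_j=I(m_j,j)$ with $G_{m_j,j}(\theta)\le(j+1)^{-3}$. By the Cauchy-Schwarz inequality,
$$\sum_{n\in I_j}\nu_n|1-e^{in\theta}|\le\frac1{j+1}.$$
Choose $\delta>0$ with $\kappa+2\delta+\sup\nu_n\le1$. Put $\beta_n=\kappa+\delta$, $\alpha_n=\delta\nu_n/j$ on $I_j$, and $\alpha_n=0$ elsewhere. Take $H=C=\mathbb C$, $Sx=e^{i\theta}x$, $A=0$, $f\equiv1$, $\lambda_n=1/2$ and $x_1=0$.

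Then (C1)-(C4) hold, $q=0$, $|x_n|\le1$, and
$$1-x_{n+1}=(1-\alpha_n)(1-x_n)+\nu_n(1-e^{in\theta})x_n.$$
Hence $|1-x_{1+\max I_j}|\le e^{-\delta}|1-x_{m_j}|+1/(j+1)$. This rules out $x_n\to0$, so (iii) fails.

"Sufficiency" of (W). Take $T$ from Lemma 3.1(b), and partition the positive integers into successive blocks $I_j=I(m_j,T)$. Each block is covered by $T$ successive intervals of the form $I(m,1)$. By (C4), the numbers $a_j=\sum_{n\in I_j}\alpha_n$ therefore satisfy $a_j\to0$ and $\sum a_j=\infty$.

STEP 1. We derive the basic estimates.

Let $p\in F(S)\cap\Omega$ and put
$$s_n=\|x_n-p\|^2,\qquad\tau_n=\beta_n+\nu_n,\qquad d_n=\|t_n-S^nt_n\|,$$
$$D_n=\delta(1-b^2L^2)\|x_n-y_n\|^2+\delta\nu_nd_n^2.$$
Write $x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)w_n$. Apply (2.1) to $t_n$ and $p$ with $s=\nu_n/\tau_n$, noting that $1-\kappa-s\ge\beta_n-\kappa\ge\delta$. Together with Lemma 2.3 and convexity, this gives
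$$(1-\alpha_n)\|w_n-p\|^2\le(1-\alpha_n)s_n-D_n+\nu_n(\gamma_ns_n+c_n).\tag{3.4}$$
Moreover,
$$\|f(y_n)-p\|^2\le\rho s_n+\frac2{1-\rho}\big(\|x_n-y_n\|^2+\|f(p)-p\|^2\big).$$
Put $M=2\|f(p)-p\|^2/(1-\rho)^2$. Since $\alpha_n\to0$, for large $n$ we get
$$s_{n+1}\le\big(1-(1-\rho)\alpha_n+\nu_n\gamma_n\big)s_n+(1-\rho)\alpha_nM+\nu_nc_n-\tfrac12D_n.$$
In particular, $\max\{s_{n+1},M\}\le(1+\nu_n\gamma_n)\max\{s_n,M\}+\nu_nc_n$. So $\{x_n\}$ is bounded, as are $\{y_n\}$ and $\{f(y_n)\}$. With the summable sequence $e_n=\nu_n(\gamma_ns_n+c_n)$, we have for large $n$
$$s_{n+1}\le s_n+M\alpha_n+e_n-\tfrac12D_n.\tag{3.5}$$

STEP 2. Put $u_j=x_{m_j}$ and $\Delta_j=\sum_{n\in I_j}D_n$. We show that, along any subsequence on which $\Delta_j\to0$,
$$\max_{n\in I_j}\big(\|x_{n+1}-u_j\|+\|y_n-u_j\|+\|t_n-u_j\|\big)\to0,\tag{3.6}$$
and all weak cluster points of $\{u_j\}$ belong to $F(S)\cap\Omega$.

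Uniformly for $n\in I_j$, we have $\|x_n-y_n\|\to0$ and, by Lemma 2.3, $\|x_n-t_n\|\to0$. Write
$$x_{n+1}=(1-\tau_n)x_n+\tau_nt_n+r_n,\qquad r_n=\alpha_n(f(y_n)-x_n)+\nu_n(S^nt_n-t_n).$$
Then
$$\sum_{n\in I_j}\|r_n\|\le O(a_j)+\sqrt{(T+1)\Delta_j/\delta}\to0.$$

If the weights have bounded gaps, the blocks have bounded length, and (3.6) follows. Otherwise VIP$(A,C)$ is boundedly regular, and (2.2) gives $\|u_j-P_\Omega u_j\|\to0$. By Lemma 2.3, for $n\in I_j$,
$$\|x_{n+1}-P_\Omega u_j\|\le\|u_j-P_\Omega u_j\|+\sum_{k\in I_j}\|r_k\|,$$
and (3.6) follows again.

Let $\pi_j$ be the probability measure on $I_j$ proportional to $\nu_n$. Since $g_j\ge G_{m_j,T}/(T+1)$, condition (3.2) holds along every subsequence. Also
$$\|u_j-S^nu_j\|\le\|u_j-t_n\|+d_n+\omega(\|u_j-t_n\|),$$
so $\sum_n\pi_j(n)\|u_j-S^nu_j\|^2\to0$. The weak cluster points lie in $F(S)$ by Proposition 3.1, and in $\Omega$ by Lemma 2.3 and (2.2).

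STEP 3. We show that $x_n\to q$.

Take $p=q$. From (3.4) and $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ we obtain
$$s_{n+1}\le s_n+\alpha_nh_n+e_n,\qquad h_n=2\langle f(y_n)-q,x_{n+1}-q\rangle-(2-\alpha_n)s_n.$$
Put $\bar a_j=2(1-\rho)a_j$, $\bar e_j=\sum_{n\in I_j}e_n$ and $b_j=s_{m_j}+\max_{n\in I_j}h_n/(2(1-\rho))$. Summing over $I_j$ gives
$$s_{m_{j+1}}\le(1-\bar a_j)s_{m_j}+\bar a_jb_j+\bar e_j.\tag{3.7}$$

Along any subsequence with $\Delta_j\to0$, (3.6) and the contraction property yield
$$b_j\le\frac{\langle f(q)-q,u_j-q\rangle}{1-\rho}+o(1).$$
By Step 2 and the definition of $q$, we have $\limsup b_j\le0$ along such a subsequence. Hence, given $\varepsilon>0$, there is $\eta>0$ such that every large $j$ satisfies $b_j\le\varepsilon$ or $\Delta_j\ge\eta$.

In the first case use (3.7). In the second, sum (3.5) over $I_j$ and use $a_j\to0$ and the boundedness of $\{s_n\}$. In both cases, for large $j$,
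$$s_{m_{j+1}}\le(1-\bar a_j)s_{m_j}+\bar a_j\varepsilon+\bar e_j.$$
Lemma 2.4, applied to $\max\{s_{m_j}-\varepsilon,0\}$, shows that $\limsup s_{m_j}\le\varepsilon$. Thus $s_{m_j}\to0$, and (3.5) gives $s_n\to0$. Finally, $(1-b^2L^2)\|x_n-y_n\|^2\le s_n$ by Lemma 2.3, so $y_n\to q$. □

For regular weights, the condition printed in [1] is enough.

**Corollary 3.1.** *If the weights of Theorem 3.1 satisfy $\sum|\nu_{n+1}-\nu_n|<\infty$ or $\inf\nu_n>0$, then $x_n\to q$ under (C1)-(C4).*

*Proof.* Since $|1-e^{i\theta}|^2\le2|1-e^{in\theta}|^2+2|1-e^{i(n+1)\theta}|^2$,
$$G_{m,2}(\theta)\ge\tfrac14|1-e^{i\theta}|^2\sum_{n,\,n+1\in I(m,2)}\min\{\nu_n,\nu_{n+1}\}.$$
The last sum is at least $1-o(1)$ in the first case, and at least $\inf\nu_n$ in the second. □

**Corollary 3.2.** *Suppose that the weights of Theorem 3.1 are bounded below by a positive constant at the times $n_1<n_2<\cdots$ and vanish elsewhere. Then statements (i)-(iii) are equivalent to the following condition.*

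**(B)** *There is an integer $B$ such that, for all large $k$, $\gcd(n_k,\dots,n_{k+B})=1$ and*
$$1\le\sum_{l=0}^Bz_ln_{k+l}\le B$$
*for some integers $z_l$, depending on $k$, with $|z_l|\le B$.*

*Proof.* By Lemma 3.1(b) and the bounds on the weights, (W) holds exactly when, for some $\ell$, the functions $g_k(\theta)=\ell^{-1}\sum_{l=0}^{\ell-1}|1-e^{in_{k+l}\theta}|^2$ satisfy (3.2).

Assume (B), take $\ell=B+1$, and suppose that $g_k(\theta)\to0$ along a subsequence. We may assume that the combination in (B) has a constant value $v$ along it. Then $e^{iv\theta}=1$. The order of $e^{i\theta}$ is thus finite, and it divides $n_k,\dots,n_{k+B}$ for large $k$ in the subsequence. Hence $\theta=0$.

Conversely, assume (3.2), and put
$$\varphi_k(\theta)=1-\tfrac14g_k(\theta)=\frac12+\frac1{2\ell}\sum_{l=0}^{\ell-1}\cos(n_{k+l}\theta)\in[0,1].$$
Lemma 3.1(a) provides $Q$ and $\chi<1$ such that, for large $k$, $\varphi_k\le\chi$ wherever $\cos Q\theta\le1/2$. The trigonometric polynomial $\varphi_k^m$ has at most $(2m+1)^\ell$ nonzero coefficients, and they sum to $1$. With normalized measure on $\mathbb T$, Parseval's identity and the Cauchy-Schwarz inequality give
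$$\int\varphi_k^{2m}\cos Q\theta\ \ge\ \frac12\int\varphi_k^{2m}-\frac32\chi^{2m}\ \ge\ \frac1{2(2m+1)^\ell}-\frac32\chi^{2m}.$$
This is positive for some $m$ independent of $k$. So $Q$ is a frequency of $\varphi_k^{2m}$, which means that $Q=\sum_{l<\ell}z_ln_{k+l}$ with $|z_l|\le2m$.

In particular, $\gcd(n_k,\dots,n_{k+\ell-1})$ divides $Q$. If it equalled some $d>1$ infinitely often, then $g_k(2\pi/d)=0$ infinitely often, contrary to (3.2). Thus (B) holds with $B=\max\{\ell,Q,2m\}$. □

**Remark 3.1.** Condition (B) is easy to test.

(a) If $n_{k+1}-n_k$ is bounded, only coprimality remains, and (C3) holds for every $A$.

(b) The squares satisfy (B), since their second difference is $2$ and neighbouring terms are coprime. So do the times $n_k=2^k+1$, since $2n_k-n_{k+1}=1$.

(c) The Fibonacci numbers fail (B), although neighbouring terms are coprime. The combinations in (B) have the form $un_k+vn_{k+1}$ with bounded integers $u,v$. Unless $u=v=0$, these tend to infinity in modulus.

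(d) The primes fail (B). Given $B$, choose a prime $p>B(B+1)^2+B$. By Shiu's theorem [15], every reduced residue class contains arbitrarily long strings of consecutive primes. On a string congruent to $B+1$ modulo $p$, a combination in (B) is congruent to $(B+1)s$ with $|s|\le B(B+1)$. It therefore cannot lie in $[1,B]$.

Condition (C3) cannot be removed, even for linear $A$ and $S$.

**Example 3.1.** We construct data with $\kappa=0$ satisfying (W), (C1), (C2) and (C4), for which $x_n\not\to q$.

Choose rapidly increasing even integers $M_1\ll N_1\ll M_2\ll\cdots$, with $M_j\ge j^2$ and $M_1>4\pi$. Let $r_l\in\{0,1\}$ be the parity of $l$, and put
$$n_{j,l}=N_j+lM_j+r_l\quad(0\le l\le j),\qquad J_j=[N_j,n_{j,j}].$$
Let $\nu_n=1/4$ at the times $n_{j,l}$ and outside the intervals $J_j$, and let $\nu_n=0$ otherwise. Three successive times of positive weight either include two consecutive integers, or include an odd number and have second difference $\pm2$. So (B), and hence (W), holds.

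Let $X=\{0,1\}^{\mathbb N}$ carry the uniform product measure. For $\xi\in X$, start from $\theta_0=3/2$. Obtain $\theta_j(\xi)$ by rounding $\theta_{j-1}(\xi)$ down to a multiple of $2\pi/M_j$, and then down to a multiple of $2\pi/(N_j+\xi_j)$. If $r_l=\xi_j$, then $n_{j,l}\theta_j$ is within $2\pi jM_j/N_j$ of $2\pi\mathbb Z$. Also $|\theta_j-\theta_{j-1}|\le4\pi/M_j$. For sufficiently rapid growth, $\theta=\lim\theta_j$ therefore takes values in $[1,2]$, and
$$|1-e^{in_{j,l}\theta(\xi)}|\le j^{-2}\quad\text{whenever }\xi_j=r_l.\tag{3.8}$$

Regard $H=C=L^2(X;\mathbb C)$ as a real Hilbert space, and let $S$ be multiplication by $e^{i\theta}$. Put $\zeta_j(\xi)=(-1)^{\xi_j}$. Define a complex-linear skew operator by $A\zeta_j=-(4\pi i/M_j)\zeta_j$, with $A=0$ on the orthogonal complement of the complex span of these functions. Take $f\equiv\mathbf1$ and $\lambda_n=\beta_n=1/2$. Let $\alpha_n=1/(4j)$ at the times $n_{j,l}$, and $\alpha_n=0$ elsewhere. Then (C1), (C2) and (C4) hold, and $q=0$ because $F(S)=\{0\}$.

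The scheme reads $x_{n+1}=L_nx_n+\alpha_n(\mathbf1-x_n)$, where
$$L_n=(\tfrac12-\nu_n)I+(\tfrac12I+\nu_nS^n)(I-\tfrac12A+\tfrac14A^2).$$
Fix $j$ and set $u_n=\mathbf1+e^{i\pi(n-N_j)/M_j}\zeta_j$. If $n\in J_j$ and $\nu_n=0$, then $L_n^*u_{n+1}=u_n+O(M_j^{-2})$. If $n=n_{j,l}$, then $u_n$ and $u_{n+1}$ are within $O(M_j^{-1})$ of twice the indicator of $\{\xi_j=r_l\}$, so (3.8) gives $L_n^*u_{n+1}=u_n+O(j^{-2})$. These errors sum to $O(1/j)$ over $J_j$. Moreover,
$$\langle x_{n+1},u_{n+1}\rangle-\langle x_n,u_n\rangle=\langle x_n,L_n^*u_{n+1}-u_n\rangle+\alpha_n\big(1-\langle x_n,u_{n+1}\rangle\big).$$
If $x_n\to0$, summation over $J_j$ gives $o(1)=1/4+o(1)$, a contradiction.

We turn finally to the scheme without viscosity.

**Theorem 3.2.** *Assume (W) and (C1)-(C3), with $\alpha_n\equiv0$. Then $\{x_n\}$ converges weakly to a point of $F(S)\cap\Omega$.*

*Proof.* Steps 1 and 2 in the proof of Theorem 3.1 do not use $\sum\alpha_n=\infty$. By (3.5), $\lim\|x_n-p\|$ exists for every $p\in F(S)\cap\Omega$, and $\Delta_j\to0$. By Step 2, every weak cluster point of $\{x_n\}$ belongs to $F(S)\cap\Omega$. Opial's lemma completes the proof. □

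If $\alpha_n\equiv0$, $A=0$ and $S$ is the plane rotation through $\theta$, then $|x_{n+1}|^2=(1-\nu_n(1-\nu_n)|1-e^{in\theta}|^2)|x_n|^2$. So the scheme converges for all these rotations under the weaker condition
$$\sum_n\nu_n|1-e^{in\theta}|^2=\infty\quad\text{for every }\theta\in\mathbb T\setminus\{0\}.\tag{3.9}$$
This condition cannot replace (W) in Theorem 3.2, even in $\mathbb R^4$. The mechanism below, steering by frequent projections, is familiar from the quantum Zeno effect [16].

**Example 3.2.** Let $H=C=\mathbb C^2$ and $S=\operatorname{diag}(e^{i\theta_1},e^{i\theta_2})$, with $\theta_1,\theta_2,2\pi$ rationally independent. Let $P$ be the orthogonal projection onto the real span of $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(i,i)/\sqrt2$. Take $A=I-P$, $\lambda_n=\beta_n=1/2$, $\alpha_n=0$ and $\nu_n\in\{0,1/2\}$. Every step is linear and nonexpansive.

A step of weight zero is $I-A/8$, and its powers tend to $P$. By Kronecker's theorem, starting at any index, a finite string of steps can approximate any operator
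$$R(\phi_1,\phi_2)=P\operatorname{diag}\Big(\frac{1+e^{i\phi_1}}2,\frac{1+e^{i\phi_2}}2\Big)P$$
as closely as desired. On the range of $P$, the powers $R(s/N,0)^N$ converge to the rotation of the $(e_1,e_3)$-plane through $s/(2\sqrt2)$. The same holds for $R(0,s/N)^N$ and the $(e_2,e_3)$-plane. So finite strings can carry $e_1$ arbitrarily close to $e_2$, and conversely.

Kronecker's theorem also provides $k\ge2$ with $S^k$ arbitrarily close to $\operatorname{diag}(1,e^{i\theta_2})$. Then $S^k$ almost fixes $e_1$, and $S^{k-1}$ almost fixes $e_2$. Build the weights in rounds of four stages:

1. Give positive weight only to $n$ and $n+k$, where $S^n$ is close to $I$. This almost fixes $e_1$.
2. Carry $e_1$ close to $e_2$.
3. Give positive weight only to $n'$ and $n'+k-1$, where $S^{n'}$ is close to $I$. This almost fixes $e_2$.
4. Carry $e_2$ close to $e_1$.

Choose $k,n,n'$ and the strings afresh in each round, so that the errors of all stages sum to at most $1/4$. Since $1=(n+k)-n-(n'+k-1)+n'$, each round contributes at least $|1-e^{i\theta}|^2/8$ to the series, and (3.9) holds. Yet the sequence starting at $e_1$ comes within $1/4$ of each of $e_1$ and $e_2$ infinitely often, so it diverges.

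**Remark 3.2.** We have not determined the exact condition on the weights when $\alpha_n\equiv0$, or when (C3) is dropped.

## References

1. Ceng, LC, Ansari, QH, Wong, NC, Yao, JC: An extragradient-like approximation method for variational inequalities and fixed point problems. Fixed Point Theory Appl. **2011**, 22 (2011)
2. Korpelevich, GM: The extragradient method for finding saddle points and other problems. Ekon Mat Metody. **12**, 747–756 (1976)
3. Nadezhkina, N, Takahashi, W: Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings. J Optim Theory Appl. **128**, 191–201 (2006)
4. Schu, J: Iterative construction of fixed points of asymptotically nonexpansive mappings. J Math Anal Appl. **158**, 407–413 (1991)
5. Tan, KK, Xu, HK: Fixed point iteration processes for asymptotically nonexpansive mappings. Proc Am Math Soc. **122**, 733–739 (1994)
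6. Kim, TH, Xu, HK: Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions. Nonlinear Anal. **68**, 2828–2836 (2008)
7. Sahu, DR, Xu, HK, Yao, JC: Asymptotically strict pseudocontractive mappings in the intermediate sense. Nonlinear Anal. **70**, 3502–3511 (2009)
8. Bruck, RE, Kuczumow, T, Reich, S: Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property. Colloq Math. **65**, 169–179 (1993)
9. Kozlowski, WM: Fixed point iteration processes for asymptotic pointwise nonexpansive mappings in Banach spaces. J Math Anal Appl. **377**, 43–52 (2011)
10. Cegielski, A, Reich, S, Zalas, R: Regular sequences of quasi-nonexpansive operators and their applications. SIAM J Optim. **28**, 1508–1532 (2018)
11. Zygmund, A: Trigonometric Series, vol. I. Cambridge University Press, Cambridge (1959)
12. Badea, C, Grivaux, S: Kazhdan sets in groups and equidistribution properties. J Funct Anal. **273**, 1931–1969 (2017)
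13. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
14. Xu, HK: Iterative algorithms for nonlinear operators. J London Math Soc. **66**, 240–256 (2002)
15. Shiu, DKL: Strings of congruent primes. J London Math Soc. **61**, 359–373 (2000)
16. Misra, B, Sudarshan, ECG: The Zeno's paradox in quantum theory. J Math Phys. **18**, 756–763 (1977)
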